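# Local Minima of the p-th Power Ratio-Cut Problem: Tight Bounds for Every Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freivalds expressed the minimum ratio-cut of a graph as the minimum of $\sum c_{ij}|x_i-x_j|^p/\sum|x_i-x_j|^p$ with $p=1$, and found that every strict local minimum is within a factor of 2 of the global one. For $p=2$ all local minima are global. We ask what happens for other exponents. For graphs with at most $n$ unit-weight nodes and arbitrary capacities, we show that the worst ratio between a strict local minimum and the global minimum is infinite for $0<p<1$, is $\Theta(n^{p+1})$ for $1<p<2$, and is $\Theta(n)$ for each fixed $p>2$. Thus 1 and 2 are the only exponents with a constant guarantee. We also consider points that are optimal in a ball of relative radius $\rho$, measured in the norm given by the denominator. For fixed $p$ and $\rho\to0$, their worst ratio over graphs of all sizes is $\Theta(\rho^{-(2-p)})$ for $1<p<2$ and $\Theta(\rho^{-p(p-2)/2})$ for $p>2$.

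## 1 Introduction

Many partitioning methods place the nodes of a graph on a line, improve the placement by continuous optimization, and then cut the line at some point. The optimization problem is usually non-convex, so one would like to know how bad its local minima can be.

Two formulations come with a guarantee. Freivalds [7] minimizes the capacity-weighted length of the edges while the sum of all pairwise distances is held fixed. The global minimum is the minimum ratio-cut, and every strict local minimum is at most twice as large. If all distances are squared, the same problem becomes the spectral relaxation of ratio-cut [8], where every local minimum is global. These are the cases $p=1$ and $p=2$ of one family, in which distances are raised to the power $p$. One might expect the guarantee to move from 2 to 1 as $p$ moves from 1 to 2. An exponent slightly above 1 would then give a differentiable problem with nearly the same guarantee.

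Intermediate exponents are well studied with a different denominator, that of the graph $p$-Laplacian; see the survey [6]. Bühler and Hein [3] bound the quality of the cut obtained from a global minimizer, and in computations they lower $p$ gradually from 2. Bresson et al. [2] describe the local minima for $p=1$. Other work concerns non-variational critical values [10], the number of critical values [4], and Morse indices for $p>2$ [5]. The pairwise denominator appears in Matoušek's work on embeddings of expanders [9]. We know of no earlier determination of the worst ratio between its local and global minima for $p\ne1,2$.

We find this ratio, up to constant factors, for every exponent. The table refers to strict local minima on graphs with at most $n$ unit-weight nodes.

| Exponent | $0<p<1$ | $p=1$ | $1<p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|---|---|
| Worst ratio | $\infty$ | $2$ (see [7]) | $\Theta(n^{p+1})$ | $1$ (classical) | $\Theta(n)$ |

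For $1<p<2$ the constants do not depend on $p$, and neither does the lower bound for $p>2$. Both guarantees therefore disappear under an arbitrarily small change of the exponent, even when $n$ is fixed and large. For $1<p<2$, cutting the line does not repair the loss: every cut obtained from a strict local minimum can be $\Omega(n^2)$ times worse than the minimum ratio-cut.

We also prove two guarantees that do not depend on $n$. For $p>2$, a local minimum is a constant-factor approximation whenever a constant fraction of the nodes lies near each end of its range. For every $p>1$, a minimum can be bad only if it is optimal in a small neighborhood alone, and we find the exact exponent in this trade-off.

## 2 Problem Formulation

Let $G$ be an undirected graph on nodes $1,\dots,n$ with capacities $c_{ij}=c_{ji}\ge0$ and node weights $d_i\ge0$, at least two of them positive. Our main results concern unit weights; general weights are used in auxiliary constructions. We write $x_{ij}=x_i-x_j$, and $1_S$ for the indicator vector of a set $S$. For $p>0$ put

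$$F(x)=\sum_{i<j}c_{ij}|x_{ij}|^p,\qquad H(x)=\sum_{i<j}d_id_j|x_{ij}|^p,\qquad Q(x)=\frac{F(x)}{H(x)}. \tag{1}$$

The quotient is defined when $H(x)>0$, and $Q^*$ denotes its infimum. For every $p$, the value $Q(1_S)$ is the ratio of the cut between $S$ and its complement. As in [7], a cut is *positional* for $x$ if one side has the form $\{i:x_i>\tau\}$.

The quotient is unchanged by the affine maps $x\mapsto\alpha x+\beta$ with $\alpha\ne0$. Minimizing it is the same as minimizing $F$ subject to $H(x)=1$ and $\sum x_i=0$, which for $p=1$ is the problem of [7].

**Definition 1.** *A vector $x$ is a local minimum if $Q(z)\ge Q(x)$ for all $z$ near $x$. It is strict if equality holds near $x$ only for affine images of $x$. We denote by $\Gamma_p(n)$ the least number, possibly $\infty$, such that $Q(x)\le\Gamma_p(n)Q^*$ for every strict local minimum on every graph with at most $n$ unit-weight nodes.*

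If $x_a\ne x_b$, every vector near $x$ has an affine image that is near $x$ and agrees with it at $a$ and $b$. It is therefore enough to test perturbations that vanish at two such nodes.

**Definition 2.** *Let $p>1$ and $0<\rho<1$. The $\rho$-ball of $x$ is the set of $z$ with $H(z-x)\le\rho^pH(x)$. We call $x$ a minimum of radius $\rho$ if it minimizes $Q$ over its $\rho$-ball. We denote by $\Lambda_p(\rho)$ the least number such that $Q(x)\le\Lambda_p(\rho)Q^*$ for every such $x$ on every graph with unit node weights, of any size.*

Given $x$, we write $\lambda=Q(x)$ and $\Phi=F-\lambda H$. Then $\Phi(x)=0$, and $x$ is a local minimum exactly when $\Phi\ge0$ near $x$.

For $p>1$ let $\varphi(t)=|t|^{p-1}\operatorname{sign}t$. A local minimum satisfies the *balance equations*

$$\sum_j c_{ij}\varphi(x_{ij})=\lambda d_i\sum_j d_j\varphi(x_{ij})\qquad\text{for all } i. \tag{2}$$

Conversely, if (2) holds with some $\lambda$, multiplying by $x_i$ and summing gives $Q(x)=\lambda$. In that case

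$$\Phi(x+y)=\sum_{i<j}(c_{ij}-\lambda d_id_j)\,B(x_{ij},y_{ij}),\qquad B(s,t)=|s+t|^p-|s|^p-p\varphi(s)t. \tag{3}$$

By strict convexity, $B(s,t)$ is positive for $t\ne0$ and increases as $t$ moves away from 0 in either direction. Also $B(0,t)=|t|^p$.

## 3 The Exponents p ≤ 1 and p = 2

The case $p=2$ below is classical. The case $p=1$ is due to Freivalds [7], who checked its main inequality by symbolic computation; we include a direct argument for completeness.

**Theorem 1.** *For $n\ge4$ we have $\Gamma_1(n)=2$, $\Gamma_2(n)=1$, and $\Gamma_p(n)=\infty$ for $0<p<1$.*

*Proof.* For $p=2$, the function $\Phi$ is a quadratic form with a local minimum, so it is nonnegative everywhere.

For $p<1$, take a triangle with $c_{12}=1$ and $c_{13}=c_{23}=\varepsilon<1$. For $0<t<1$,

$$Q(0,1,t)=\frac{1+\varepsilon s}{1+s},\qquad s=t^p+(1-t)^p.$$

This decreases in $s$, so $t=1/2$ gives a strict local minimum, of value at least $1/3$. But $Q(1_{\{3\}})=\varepsilon$.

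For $p=1$, the functions $F$ and $H$ are additive on nonnegative combinations of indicators of nested sets. In particular $Q^*$ is attained at a cut. Let $x$ be a strict local minimum. On the space of vectors constant on the level sets of $x$, the function $\Phi$ is linear near $x$, and hence zero near $x$. Strictness forces $x$ to have two values, so we may take $x=1_A$. Additivity now gives $\Phi(1_S)\ge0$ whenever $S\subseteq A$ or $S\supseteq A$.

Let $S$ be any set. Let $a,b,e,f$ be the sizes of $A\cap S$, $A\setminus S$, $S\setminus A$ and the complement of $A\cup S$. Counting pairs gives

$$F(1_{A\cap S})+F(1_{A\cup S})\le F(1_A)+F(1_S),$$
$$H(1_{A\cap S})+H(1_{A\cup S})=H(1_A)+H(1_S)-2be.$$

Hence $F(1_S)\ge\lambda(H(1_S)-2be)$. Replacing $A$ by its complement gives the same with $af$ in place of $be$. Since $H(1_S)=(a+e)(b+f)\ge4\min(be,af)$, we get $F(1_S)\ge\lambda H(1_S)/2$.

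For tightness take the 4-cycle with capacities $1,2-\varepsilon,1,2-\varepsilon$. The cut through the two heavier edges has ratio $1-\varepsilon/2$. All other cuts nested with it have ratio $1-\varepsilon/3$, so by additivity it gives a strict local minimum. The cut through the lighter edges has ratio $1/2$. □

## 4 Exponents Between 1 and 2

**Theorem 2.** *Let $p>1$. On a graph with $n$ unit-weight nodes, every local minimum $x$ satisfies $Q(x)\le\frac12n^{p+1}Q^*$.*

*Proof.* We may assume $\lambda>0$. Suppose that $c_{ij}<\lambda$ for all pairs separated by some nonempty proper set $S$. Then $t\mapsto\Phi(x+t1_S)$ is strictly concave and cannot have a local minimum. So the edges of capacity at least $\lambda$ connect all nodes.

Hölder's inequality along a path of such edges gives $|y_{ij}|^p\le n^{p-1}F(y)/\lambda$ for every $y$ and every pair $i,j$. Summing over the pairs proves the claim. □

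This bound uses nothing but connectivity, yet it has the right order for $1<p<2$. The reason is that $|t|^p$ dominates every multiple of $t^2$ near zero. An edge between two nodes at the same position contributes nothing to (2), but it resists small perturbations as if it were rigid.

### 4.1 The Graphs

We construct a graph and a vector $x$ together. A *block* with parameters $1\le a<b\le2$ is a path on four nodes, placed in order at $-b,-a,a,b$. The two *outer* nodes have weight 1. The two *inner* nodes have a common weight $e\in\{0,1\}$.

Given several blocks, put $g(t)=\sum_jd_j\varphi(t-x_j)$, summed over all their nodes. This function is odd. For $t>0$, every pair of mirror-image nodes contributes a nonnegative amount to $g(t)$. For each block we have $g(b)\ge\varphi(2b)\ge1$.

Give the two outer edges and the middle edge of a block the capacities

$$\frac{g(b)}{(b-a)^{p-1}}\qquad\text{and}\qquad\frac{g(b)+e\,g(a)}{(2a)^{p-1}},$$

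respectively. Join every two nodes $i,j$ at the same position by an edge of capacity $d_id_j+\kappa$, where $0<\kappa\le1$. We call these edges *pins*. Substitution shows that (2) holds with $\lambda=1$, so $Q(x)=1$.

We use two instances. In each, $n$ is the number of nodes and $\delta$ is defined by $\delta^{p-1}=1/(20n^4)$.

- The graph $L_m$, for $m\ge2$, has $n=4m$, $e=1$ and $\kappa=1$. Its blocks have parameters $(1+(k-1)\delta,\,1+k\delta)$ for $k=1,\dots,m$.
- The graph $L'_\kappa$ has $n=8$ and $e=0$. Its two blocks have parameters $(1,1+\delta)$ and $(1,1+2\delta)$. It is needed only in Section 6.

In both graphs distinct positions differ by at least $\delta$, and outer edges have length at most $2\delta$. The nodes with positive positions are connected by outer edges and pins, and so are the nodes with negative positions.

**Lemma 1.** *Let $1<p<2$. In either graph, let $y\ne0$ vanish at both outer nodes of the first block, and put $\eta=\max\{|y_i|:d_i>0\}$. If*

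$$(\eta/\delta)^{2-p}<\kappa/(4n^4), \tag{4}$$

*then $\Phi(x+y)>0$.*

*Proof.* By (3),

$$\Phi(x+y)=\sum_{x_i\ne x_j}c_{ij}B(x_{ij},y_{ij})+\kappa\sum_{\text{pins}}|y_{ij}|^p-\sum_{x_i\ne x_j}d_id_jB(x_{ij},y_{ij}), \tag{5}$$

where the sums are over unordered pairs. If $\eta=0$, the last sum vanishes, and the rest is positive because the graph is connected. Assume $\eta>0$.

Let $\theta=p(p-1)/2<1$. For $s\ne0$ and $|t|\le|s|/2$, Taylor's formula gives

$$\tfrac12\theta|s|^{p-2}t^2\le B(s,t)\le2\theta|s|^{p-2}t^2.$$

Condition (4) implies $\eta\le\delta/4$. So the last sum in (5) is at most $4\theta n^2\delta^{p-2}\eta^2$.

A node with $|y_i|=\eta$ is joined to an outer node of the first block by a path of outer edges and pins. Some edge of this path has $|y_{ij}|\ge\eta/n$.

If it is an outer edge of length $\ell\le2\delta$, its capacity is at least $\ell^{1-p}$. By the monotonicity of $B$, it contributes at least

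$$\frac{\theta\eta^2}{2\ell n^2}\ge\frac{\theta\eta^2}{4\delta n^2}=5\theta n^2\delta^{p-2}\eta^2.$$

If it is a pin, it contributes at least $\kappa\eta^p/n^2$, which exceeds $4n^2\delta^{p-2}\eta^2$ by (4). In both cases (5) is positive. □

### 4.2 The Lower Bound

**Theorem 3.** *Let $1<p<2$ and $n=4m\ge8$. The vector $x$ is a strict local minimum on $L_m$, and*

$$Q(x)\ge\frac{n^{p+1}}{512}\,Q^*.$$

*Moreover, every positional cut of $x$ has ratio at least $n^2/72$ times the minimum ratio-cut.*

*Proof.* All weights in $L_m$ equal 1, so Lemma 1 shows that $x$ is a strict local minimum. Recall that $Q(x)=1$.

Let $y$ equal $k$ on the $k$-th block. Only the $2(m-1)$ pins, each of capacity 2, contribute to $F(y)$. Thus $F(y)<n$. On the other hand,

$$\sum_{i<j}|y_{ij}|=16\sum_{k=1}^{m-1}k(m-k)=\frac83m(m^2-1)\ge\frac{n^3}{32}.$$

There are at most $n^2/2$ pairs, so Hölder's inequality gives $H(y)\ge\frac12n^2(n/16)^p\ge n^{p+2}/512$. This proves the first bound.

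Now consider a positional cut. By symmetry we may assume that its upper side $S$ contains only nodes with positive positions. Summing (2) over $S$ gives

$$\sum_{i\in S,\,j\notin S}c_{ij}x_{ij}^{p-1}=\sum_{i\in S,\,j\notin S}x_{ij}^{p-1}\ge|S|\cdot\frac n2\cdot2^{p-1}.$$

All distances are at most 4. The capacity of the cut is therefore at least $|S|n/4$, and its ratio is at least $1/4$.

The cut after the first $\lfloor m/2\rfloor$ blocks contains only two pins. Its ratio is $1/(4\lfloor m/2\rfloor\lceil m/2\rceil)\le18/n^2$. □

**Corollary 1.** *For $1<p<2$ and $n\ge8$ we have $\Gamma_p(n)=\Theta(n^{p+1})$, with constants independent of $p$.*

The graph $L_m$ is a subgraph of a ladder, so it is planar and has maximum degree 3. Its capacities lie between $1/4$ and $80n^5$, however close $p$ is to 1 or 2.

## 5 Exponents Above 2

For $p>2$, the term $|t|^p$ is negligible compared with $t^2$ near zero. Pins no longer help. Instead, moving apart nodes that share a position brings no second-order gain from their mutual distances.

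**Theorem 4.** *For $p>2$ and $n\ge4$ we have $\Gamma_p(n)\ge(n-2)/2$.*

*Proof.* Take $K_{2,n-2}$ with unit capacities. Let $x$ be $1$ and $-1$ on the side with two nodes, and 0 elsewhere. Then $F(x)=2(n-2)$ and $H(x)=2(n-2)+2^p$, so $\lambda<1$. Moving the remaining nodes to positions $z_i$ gives

$$\Phi=(1-\lambda)\sum_i\big(|1-z_i|^p+|1+z_i|^p-2\big)-\lambda\sum_{i<j}|z_{ij}|^p.$$

The first sum is at least $2\sum z_i^2$, so $\Phi>0$ for small $z\ne0$. Hence $x$ is a strict local minimum.

If we put the values $1$ and $-1$ on two nodes of the other side instead, $H$ is unchanged and $F$ drops to 4. □

For the matching upper bound we prove a more precise statement. Define the *spread* of a nonconstant vector by

$$\sigma(x)=\min_i\frac1n\sum_j\left(\frac{|x_{ij}|}{\max x-\min x}\right)^{p-2}.$$

**Theorem 5.** *For every $p>2$ there is a constant $K_p$ such that every local minimum $x$ on a graph with unit node weights satisfies $Q(x)\le K_pQ^*/\sigma(x)$.*

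The proof starts from the second variation, viewed as a weighted Laplacian as in [5]. We pass from squares to $p$-th powers by Matoušek's extrapolation argument [9]. That argument needs a bound on the degrees, which we do not have. A Caccioppoli-type estimate derived from (2) takes its place.

*Proof.* We may assume $\lambda>0$. Rescale the capacities so that $\lambda=1$, and normalize $x$ so that $\min x=0$ and $\max x=1$. Put

$$m_{ij}=|x_{ij}|^{p-2},\qquad\mu_i=\sum_jm_{ij},\qquad M(z)=\sum_{i<j}m_{ij}z_{ij}^2,\qquad E(z)=\sum_{i<j}c_{ij}m_{ij}z_{ij}^2.$$

The function $\Phi$ is twice continuously differentiable, so local minimality gives

$$M(z)\le E(z)\qquad\text{for all }z. \tag{6}$$

Let $y\ge0$ have at most $n/2$ nonzero entries. Put $z_i=y_i^{p/2}$ and

$$U=\sum_i\mu_iz_i^2,\qquad T=\sum_{i<j}c_{ij}|x_{ij}|^p\,\frac{z_i^2+z_j^2}{2}.$$

We bound $U$ and $T$ in terms of $E(z)$, and then $E(z)$ in terms of $F(y)$.

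*The bound on $U$.* Let $P$ be the support of $z$ and $N$ its complement, so $|P|\le|N|$. Write $M(z)=M_1+M_2$, where $M_1$ collects the pairs inside $P$ and $M_2$ the pairs between $P$ and $N$.

We have $U=\sum_{i<j}m_{ij}(z_i^2+z_j^2)$. The pairs between $P$ and $N$ contribute exactly $M_2$ to this sum. For pairs inside $P$ we use

$$z_i^2+z_j^2\le2z_{ij}^2+3\min(z_i,z_j)^2.$$

The triangle inequality gives $m_{ij}\le2^{p-2}(m_{il}+m_{jl})$ for every $l$. Averaging over $l\in N$,

$$m_{ij}\min(z_i,z_j)^2\le\frac{2^{p-2}}{|N|}\sum_{l\in N}\big(m_{il}z_i^2+m_{jl}z_j^2\big).$$

Summed over the pairs inside $P$, the right side is at most $2^{p-2}M_2$. With (6) we obtain

$$U\le2M_1+(1+3\cdot2^{p-2})M_2\le2^pE(z). \tag{7}$$

*The bound on $T$.* Multiply (2) by $\zeta_i=x_iz_i^2$ and sum over $i$. Since $0\le x_i\le1$ and $|\varphi(x_{ij})|\le m_{ij}$, the right side is at most $U$. The left side is $\sum_{i<j}c_{ij}m_{ij}x_{ij}\zeta_{ij}$, where

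$$\zeta_{ij}=x_{ij}\frac{z_i^2+z_j^2}{2}+\frac{x_i+x_j}{2}(z_i+z_j)z_{ij}.$$

The first term contributes $T$. By the Cauchy–Schwarz inequality, the contribution of the second has absolute value at most $2\sqrt{TE(z)}\le T/2+2E(z)$. Hence

$$T\le2U+4E(z)\le2^{p+2}E(z). \tag{8}$$

*The bound on $E(z)$.* The mean value theorem gives $|z_{ij}|\le\frac p2\max(y_i,y_j)^{p/2-1}|y_{ij}|$. By Hölder's inequality,

$$E(z)\le\frac{p^2}{4}\sum_{i<j}c_{ij}\,y_{ij}^2\big(|x_{ij}|\max(y_i,y_j)\big)^{p-2}\le\frac{p^2}{4}F(y)^{2/p}(2T)^{1-2/p}.$$

Substituting (8) gives $E(z)\le(p/2)^p2^{(p+3)(p-2)/2}F(y)$. By (7),

$$\sum_i\mu_iy_i^p\le K'F(y),\qquad K'=p^p2^{(p+3)(p-2)/2}. \tag{9}$$

Finally, let $y$ be any nonconstant vector. After subtracting a median, its positive and negative parts $y^+$ and $y^-$ each have at most $n/2$ nonzero entries. Also $F(y^+)+F(y^-)\le F(y)$ and $\mu_i\ge n\sigma(x)$. Applying (9) to both parts,

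$$H(y)\le2^{p-1}n\sum_i|y_i|^p\le\frac{2^{p-1}K'}{\sigma(x)}F(y).$$

This is the claim with $K_p=2^{p-1}K'$. □

**Corollary 2.** *For fixed $p>2$ we have $\Gamma_p(n)=\Theta(n)$. If, with unit weights, a local minimum has at least $\alpha n$ nodes in each of the lowest and highest thirds of its range, its value is at most $6^{p-2}K_pQ^*/\alpha$.*

*Proof.* Every node is at least half the range away from some other node, so $\sigma(x)\ge2^{2-p}/n$. Under the additional assumption, every node is at least a sixth of the range away from $\alpha n$ nodes, so $\sigma(x)\ge6^{2-p}\alpha$. Now apply Theorems 4 and 5. □

## 6 Minima of a Given Radius

The bad minima above were shown to be optimal only in small neighborhoods. We now show that this is unavoidable, and determine how small the neighborhoods must be.

We use two inequalities for vectors $u,v$ in $\ell_p$. For $1<p\le2$,

$$\big(\|u\|_p^2+(p-1)\|v\|_p^2\big)^{p/2}\le\frac{\|u+v\|_p^p+\|u-v\|_p^p}{2}\le\|u\|_p^p+\|v\|_p^p. \tag{10}$$

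For $p\ge2$ both inequalities are reversed. The right one is Clarkson's, and the left one is proved by Ball, Carlen and Lieb [1]. They apply to $F^{1/p}$ and $H^{1/p}$, since each is the $\ell_p$-norm of a linear image of its argument.

**Theorem 6.** *For arbitrary node weights, every minimum $x$ of radius $\rho$ satisfies*

$$Q(x)\le\frac{\rho^{-(2-p)}}{(p-1)(2^{p/2}-1)}\,Q^*\qquad(1<p\le2),$$

$$Q(x)\le\left(\frac{p-1}{2^{2/p}-1}\right)^{p/2}\rho^{-p(p-2)/2}\,Q^*\qquad(p\ge2).$$

*Proof.* Normalize $H(x)=1$. Take any $y$ with $H(y)>0$, scale it so that $H(y)=\rho^p$, and put $q=Q(y)$. Both $x+y$ and $x-y$ lie in the $\rho$-ball, so

$$F(x+y)+F(x-y)\ge\lambda\big(H(x+y)+H(x-y)\big).$$

By (10) this gives, in the two cases respectively,

$$\lambda+q\rho^p\ge\lambda\big(1+(p-1)\rho^2\big)^{p/2},\qquad\lambda^{2/p}+(p-1)q^{2/p}\rho^2\ge\lambda^{2/p}(1+\rho^p)^{2/p}.$$

By concavity, $(1+t)^r\ge1+(2^r-1)t$ for $r,t\in[0,1]$. Apply this to the right sides, solve for $\lambda$, and take the infimum over $y$. □

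For fixed $\rho$, both factors tend to 1 as $p\to2$. Our matching examples have unequal node weights, which the next lemma removes.

**Lemma 2.** *Let $p>1$ and let $G$ be connected, with arbitrary node weights. Suppose that $Q(z)>Q(x)$ for every $z$ in the $\rho$-ball of $x$ that is not an affine image of $x$. Then $\Lambda_p(\rho/2)\ge Q(x)/Q(y)$ for every $y$ with $H(y)>0$.*

*Proof.* Form $G_N$ by replacing node $i$ with a group of $1+\lfloor Nd_i\rfloor$ nodes of weight $1/N$, joined pairwise by edges of capacity $N$. One representative of each group keeps the original edges. Equal weights are equivalent to unit weights, because they only rescale the quotient.

Regard vectors on $G$ as vectors on $G_N$ that are constant on the groups. If $w^N\to w$ uniformly, where $w$ is a vector on $G$, then $H_N(w^N)\to H(w)$ and $\liminf F_N(w^N)\ge F(w)$.

Let $z^N$ minimize $Q_N$ over the $\rho$-ball of $x$ in $G_N$, which is compact modulo constants. Since $Q_N(z^N)\le Q_N(x)\to Q(x)$, the values $F_N(z^N)$ are bounded. Differences within a group therefore tend to zero. Differences between representatives stay bounded, because $G$ is connected.

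After translating and passing to a subsequence, $z^N$ converges uniformly to a vector $z$ on $G$. This vector lies in the $\rho$-ball of $x$ and has $Q(z)\le Q(x)$. Hence $z=\alpha x+\beta$ with $\alpha\ne0$.

Put $x^N=(z^N-\beta)/\alpha$. Then $x^N\to x$ uniformly and $Q_N(x^N)=Q_N(z^N)\to Q(x)$. For large $N$ the $(\rho/2)$-ball of $x^N$ lies inside the $\rho$-ball of $x$, so $x^N$ is a minimum of radius $\rho/2$. Finally, $Q_N^*\le Q_N(y)\to Q(y)$. □

**Theorem 7.** *For fixed $p$ and $\rho\to0$,*

$$\Lambda_p(\rho)=\Theta\big(\rho^{-(2-p)}\big)\quad(1<p<2),\qquad\Lambda_p(\rho)=\Theta\big(\rho^{-p(p-2)/2}\big)\quad(p>2).$$

*Proof.* Theorem 6 gives the upper bounds. Below, constants depend only on $p$, and $\rho$ is sufficiently small.

Let $1<p<2$ and take the graph $L'_\kappa$ of Section 4.1. If $z$ lies in the $\rho$-ball of $x$, the differences between the four outer nodes change by $O(\rho)$. Apply the affine map that returns the outer nodes of the first block to their original positions. The result is $x+y$, with $\eta=O(\rho)$ in the notation of Lemma 1.

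Here $n=8$ and $\delta$ is fixed. So (4) holds with $\kappa=K\rho^{2-p}\le1$ for a suitable constant $K$, and the hypothesis of Lemma 2 is satisfied. We have $Q(x)=1$, while the indicator of one block has quotient $\kappa/2$. Hence $\Lambda_p(\rho/2)\ge2/\kappa$.

Let $p>2$. Take a star with center $o$ and leaves $u,v,w$, with the following data.

| Node | $o$ | $u$ | $v$ | $w$ |
|---|---|---|---|---|
| Weight | $0$ | $1$ | $1$ | $\omega$ |
| Position in $x$ | $1$ | $0$ | $0$ | $4$ |
| Capacity of the edge to $o$ | | $4^{p-1}\omega$ | $4^{p-1}\omega$ | $2(4/3)^{p-1}\omega$ |

Equations (2) hold with $\lambda=1$, and $H(x)=2\cdot4^p\omega$.

If $z$ lies in the $\rho$-ball and $\rho\le1/4$, then $|z_u-z_v|\le8\rho\omega^{1/p}$, and both $z_w-z_u$ and $z_w-z_v$ are at least 2. An affine map therefore brings $z$ to the form

$$z_o=1+s,\qquad z_u=t,\qquad z_v=-t,\qquad z_w=4,\qquad|t|\le8\rho\omega^{1/p}.$$

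By (3),

$$\Phi(z)=c_{ow}B(3,-s)+4^{p-1}\omega\big(B(1,s-t)+B(1,s+t)\big)-\omega\big(B(4,t)+B(4,-t)\big)-|2t|^p.$$

If $t=0$, this is positive unless $s=0$. In general, one of $|s-t|$ and $|s+t|$ is at least $|t|$. The monotonicity of $B$ and Taylor's formula then give, uniformly in $s$ and $\omega$ as $t\to0$,

$$\Phi(z)\ge\frac{p(p-1)}2\big(4^{p-1}-2\cdot4^{p-2}-o(1)\big)\omega t^2-|2t|^p\ge\omega t^2-|2t|^p.$$

The last expression is positive for all $t\ne0$ in our range provided that $\omega^{2/p}>2^p(8\rho)^{p-2}$. So Lemma 2 applies with $\omega=K\rho^{p(p-2)/2}$ for a suitable constant $K$. Since $Q(1_{\{u\}})\le4^{p-1}\omega$, we get $\Lambda_p(\rho/2)\ge4^{1-p}/\omega$. □

## 7 Other Normalizations

The finite bounds of Theorems 2 and 5 depend on applying the same power to all pairwise distances in the denominator. Two natural alternatives have no finite bound even on four unit-weight nodes.

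### 7.1 The p-Laplacian Denominator

Replace $H$ by $\tilde H(x)=\min_a\sum_i|x_i-a|^p$, as in [3]. We have $\tilde H(z)\le\sum_i|z_i|^p$, with equality when the entries of $z$ are symmetric about 0.

For $1<p<2$, take $x=(1,-1,1,-1)$ with $c_{12}=c_{34}=1$ and $c_{13}=c_{24}=\varepsilon$. Its quotient is $2^{p-1}$. Moving nodes 3 and 4 by $s$ and $t$ gives

$$F-2^{p-1}\tilde H\ge\varepsilon(|s|^p+|t|^p)-O(s^2+t^2).$$

So $x$ is a strict local minimum, while $1_{\{1,2\}}$ has quotient $O(\varepsilon)$.

For $p>2$, take $x=(1,-1,0)$ with $c_{12}=1$ and $c_{13}=c_{23}=\varepsilon$. Moving node 3 to $t$ increases $F$ by at least $2\varepsilon t^2$, and $\tilde H$ by at most $|t|^p$. Again $x$ is a strict local minimum, of value at least $2^{p-1}$, while $1_{\{3\}}$ has quotient $O(\varepsilon)$.

### 7.2 Smoothing Only the Objective

Keep the constraints $\sum_{i<j}|x_{ij}|=1$ and $\sum x_i=0$, and minimize $\sum_{i<j}c_{ij}\psi(x_{ij})$. Here $\psi$ is any even, differentiable, strictly convex function with $\psi(0)=0$.

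Take $x=(-2h,-h,h,2h)$ with $h=1/14$. Near $x$, the first constraint is the linear equation $3z_{41}+z_{32}=1$. For small $\varepsilon>0$ set

$$c_{12}=c_{34}=\varepsilon,\qquad c_{14}=\frac{3-\varepsilon\psi'(h)}{\psi'(4h)},\qquad c_{23}=\frac{1+\varepsilon\psi'(h)}{\psi'(2h)}.$$

The gradient of the objective at $x$ is $(-3,-1,1,3)$, which is the gradient of that constraint. The objective is strictly convex on $\sum z_i=0$, so $x$ is a strict local minimum. Its value stays bounded away from zero as $\varepsilon\to0$. The feasible affine images of $1_{\{1,4\}}$ have value $O(\varepsilon)$.

## 8 Conclusions and Open Problems

Among the quotients (1), only those with $p=1$ and $p=2$ have all their strict local minima within a constant factor of the optimum. With unit node weights, the loss is $\Theta(n^{p+1})$ between these exponents and $\Theta(n)$ above them. For $p>1$, a guarantee independent of $n$ is recovered by requiring optimality in a ball of fixed relative radius.

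Our results are worst-case statements about the existence of bad minima. They do not say whether a particular algorithm reaches one. It would be interesting to know whether a method that starts from the spectral solution and lowers $p$ gradually, as in [3], can end at a minimum as bad as those of Theorem 3. The examples for $1<p<2$ use unequal capacities, and we do not know the right order for graphs with unit capacities. We also leave open the best dependence of $K_p$ on $p$.

## References

1. K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Inventiones Mathematicae, vol. 115 (1994), pp. 463–482.
2. X. Bresson, T. Laurent, D. Uminsky and J. H. von Brecht. Convergence and energy landscape for Cheeger cut clustering. Advances in Neural Information Processing Systems 25, 2012.
3. T. Bühler and M. Hein. Spectral clustering based on the graph p-Laplacian. Proc. 26th International Conference on Machine Learning, pp. 81–88, 2009.
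4. M. J. Colbrook. Finiteness and exponential growth of full graph p-spectra. arXiv:2609.20291, 2026.
5. P. Deidda, N. Segala and M. Putti. Graph p-Laplacian eigenpairs as saddle points of a family of spectral energy functions. arXiv:2405.07056, 2024.
6. P. Deidda, F. Tudisco and D. Zhang. Nonlinear spectral graph theory. arXiv:2504.03566, 2025.
7. K. Freivalds. A nondifferentiable optimization approach to ratio-cut partitioning. Experimental and Efficient Algorithms (WEA 2003), Lecture Notes in Computer Science, vol. 2647, Springer, 2003.
8. L. Hagen and A. B. Kahng. New spectral methods for ratio cut partitioning and clustering. IEEE Trans. Computer-Aided Design, vol. 11 (1992), pp. 1074–1085.
9. J. Matoušek. On embedding expanders into $\ell_p$ spaces. Israel Journal of Mathematics, vol. 102 (1997), pp. 189–197.
10. D. Zhang. Homological eigenvalues of graph p-Laplacians. arXiv:2110.06054, 2021.
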